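\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\fh}{\widehat f}
\newcommand{\ph}{\widehat p_n}
\newcommand{\app}[1]{\stepcounter{section}\section*{Appendix \thesection: #1}}

\title{The minimax rate of recursive error density estimation under a memory constraint in functional autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurately can the innovation density of a functional autoregressive model on $\R^d$ be estimated at a point by a recursion that keeps $M$ bits? For an autoregression function of smoothness $s\ge1$ and a density of smoothness $\beta\in[1,2]$, the minimax rate is shown to be
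\[
n^{-\beta/(2\beta+d)}+(nM)^{-\beta/(2\beta+\min(d,2)+d/s)}
\]
up to logarithmic factors. In dimensions one and two, matching an oracle that observes the noise takes as much memory as storing the autoregression function to within one bandwidth. From dimension three on it takes polynomially less, and polylogarithmic memory suffices exactly when $s\ge d/(d-2)$. The rate is attained by an asymptotically normal kernel estimator.
\end{abstract}

\section{Introduction}

Assumptions on the noise of a time series are usually checked on residuals, often through a kernel density estimator (KDE). When the observations arrive one by one, it is desirable to do this recursively, without keeping the past. For an observed sample this costs nothing, since the value of a KDE at a point is a single running sum. Residuals are different. Each of them calls for an estimate of the regression function at a place that is not known in advance, and this estimate has to be stored somewhere.

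\bigskip

Much of the work on error densities asks whether one can match an oracle that observes the errors. Efromovich \cite{Efr} answered this question of Pinsker positively for univariate regression. Plancade \cite{Pla} obtained adaptive pointwise bounds. Samb \cite{Sam} and Gy\"orfi and Walk \cite{GW} reached the oracle rate for covariates of low dimension. For nonparametric autoregression, M\"uller, Schick and Wefelmeyer \cite{MSW} treated the distribution function of the innovations.

Hilgert and Portier \cite{HP} introduced a recursive KDE for the model
\begin{equation}\label{model}
X_t=f(X_{t-1})+\varepsilon_t,\qquad X_t\in\R^d,
\end{equation}
where $f$ is unknown and the $\varepsilon_t$ are independent and centered, with unknown density $p$. They proved uniform strong consistency and a central limit theorem (CLT). Their rates depend on the tails of $p$, and they pointed out the large loss with respect to an observed sample. Their residuals come from a recursive Nadaraya--Watson estimator. That recursion updates a whole function, so it does not run in small memory.

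Estimation with limited memory is surveyed in \cite{BOS}. Zhang and Simon \cite{ZS} and Quan and Lin \cite{QL} studied the memory needed to estimate a whole regression function in one pass, where the answer itself is a large object. Our target is a single number. Any need for memory comes from the nuisance parameter $f$.

\bigskip

We determine the best accuracy available to any recursive estimator of $p(y)$ in model (\ref{model}). With $n$ observations and $M$ bits it is, up to logarithmic factors,
\begin{equation}\label{rate}
\rho_n(M)=n^{-\beta/(2\beta+d)}+(nM)^{-\beta/\gamma},\qquad
\gamma=2\beta+\min(d,2)+\frac ds,
\end{equation}
where $s\ge1$ and $\beta\in[1,2]$ are the smoothness indices of $f$ and $p$. The first term is the oracle rate and the second is the cost of limited memory. The tails of $p$ enter only through a moment of order $1+\beta$.

The exponent has a simple heuristic reading. Accuracy $b^\beta$ requires about $b^{-2\beta}$ residuals within distance $b$ of $y$, each known to within $b$. A polynomial describes $f$ to this precision on a cell of side $b^{1/s}$, which is visited once every $b^{-d/s}$ steps. One may store $f$ on the cell and wait for a useful observation, which takes $b^{-d}$ visits. One may also store a useful observation and wait until $f$ has been learned on its cell, which takes $b^{-2}$ visits. The better method yields about $nMb^{\min(d,2)+d/s}$ useful residuals, and this gives (\ref{rate}). The second method has to recognize useful observations before $f$ is known. We do this by discarding observations at successively finer scales, in the spirit of successive elimination for bandits \cite{EMM}.

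The main difficulty is to prove that no other use of the memory does better. The lower bounds of Shamir \cite{Sha} and Diakonikolas et al.\ \cite{DGKR} exploit the fact that each observation involves a random coordinate about which the memory knows little. They compare the data with pure noise. Here $f$ can be learned under both hypotheses, so we bound instead the derivative of the law of the final state along a path of noise densities. Fisher information has been used in this way for quantized data \cite{BHO} and for streaming mean estimation \cite{WWD}. The closest argument that we know of is Lemma B.6 of \cite{Ent}. It bounds the information kept from an i.i.d.\ discrete stream with hidden signs by replacing the score of each block with another variable. We also modify the score block by block. Our modification uses inverse likelihood ratios. It accounts for the weak information that one observation carries on $f$, which is the source of the term $\min(d,2)$, and it applies to Markov data.

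\bigskip

Section 2 gives the assumptions and defines recursive estimators. Section 3 studies a local estimator of $f$. Section 4 introduces the KDE and states its risk bound, its CLT and the minimax theorem. The main proofs are in the appendices.

\section{Model assumptions and properties}

Fix $s\ge1$, $\beta\in[1,2]$, $r_f\in[0,1)$, $L>0$, a positive continuous function $\underline p$ and a point $y\in\R^d$. For $\alpha\ge1$, write $[g]_\alpha\le L$ if the partial derivatives of $g$ of orders $1,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, and those of order $\lceil\alpha\rceil-1$ are H\"older with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. Thus $[g]_1\le L$ means that $g$ is $L$-Lipschitz.

\medskip\noindent
{\sc Assumption [A1].} {\it $\|f(x)\|\le r_f\|x\|+L$ for all $x$.}

\smallskip\noindent
{\sc Assumption [A2].} {\it $X_0$ is independent of the noise, $\E\|X_0\|\le L$, $\E\varepsilon_1=0$ and $\E\|\varepsilon_1\|^{1+\beta}\le L$.}

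\smallskip\noindent
{\sc Assumption [A3].} {\it $[f]_s\le L$.}

\smallskip\noindent
{\sc Assumption [A4].} {\it $\underline p\le p\le L$ and $[p]_\beta\le L$.}

\medskip

Let $\mathcal P$ be the class of models satisfying [A1]--[A4]. The function $\underline p$ only quantifies the positivity of $p$ and may decrease arbitrarily fast. To make $\mathcal P$ large enough, we take $L$ greater than a constant depending on $d,s,\beta$, and $\underline p\le p_0/2$, where $p_0$ is the density proportional to $\exp(-\sqrt{1+\|z\|^2})$.

Throughout, $n$ is large and
\[
k=2\lceil\log^2n\rceil,\qquad \bar d=\min(d,2),\qquad
\kappa=\frac ds-(d-2)_+=\gamma-2\beta-d .
\]
The positive constants $c,C$ are uniform over $\mathcal P$ and do not depend on $n$ or $M$. A quantity is \emph{negligible} if it is $O(n^Ce^{-ck})$, hence smaller than every power of $1/n$.

\subsection{Recursive estimators}

A \emph{recursive estimator with $M$ bits} has the form $\Psi(S_n)$, where $S_0$ is fixed and
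\[
S_t=\Phi_t(S_{t-1},X_t)\in\{0,1\}^M,\qquad 1\le t\le n.
\]
The measurable maps $\Phi_t$ and $\Psi$ are arbitrary. They may depend on $n$ and on a random seed independent of the data. The minimax risk is
\[
\mathcal R_n(M)=\inf_{\Phi,\Psi}\ \sup_{\mathcal P}\ \bigl(\E|\Psi(S_n)-p(y)|^2\bigr)^{1/2}.
\]

\subsection{Asymptotic stationarity}\label{mixing}

We use Harris' theorem in the form given in \cite{HM}. Suppose that a Markov kernel $P$ satisfies $PV\le rV+B$, with $V\ge0$ and $r<1$. Suppose also that $P(x,\cdot)\ge\alpha\nu$ on $\{V\le R\}$, for a probability $\nu$, some $\alpha>0$ and some $R>2B/(1-r)$. Then $P$ has a unique invariant law $\mu$, and
\begin{equation}\label{harris}
\|P^t(x,\cdot)-\mu\|_{TV}\le C(1+V(x))e^{-ct},
\end{equation}
with constants depending only on $r,B,R,\alpha$.

By [A1], [A2] and [A4], this applies to (\ref{model}) with $V(x)=\|x\|$. Moreover $\sup_t\E\|X_t\|\le C$ and $\int\|x\|\,d\mu\le C$. The density of $\mu$ is $\int p(\cdot-f(u))\,\mu(du)$, so it lies between $c$ and $L$ on any fixed cube.

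Consider segments of $X_1,\dots,X_n$ separated from each other and from time $0$ by at least $k$ steps. Applying (\ref{harris}) at each gap shows that their joint law is at negligible total variation distance from that of independent stationary segments.

\section{Properties of the local estimator $\fh$}

Divide time into \emph{periods} of length $k^2$. In period $i$, the \emph{training pair} is
\[
(Z_i,Y_i)=(X_{(i-1)k^2+k},\,X_{(i-1)k^2+k+1}),
\]
and the \emph{test times} are the integers $t$ with $(i-1)k^2+3k<t\le ik^2$. The corresponding \emph{test segment} is $X_{(i-1)k^2+3k},\dots,X_{ik^2}$. By Section \ref{mixing}, the training pairs and the test segments may be treated as independent and stationary, outside an event of negligible probability.

Fix a cube $I=[-A,A)^d$, where $A$ is a positive integer. For each level $l\ge0$, put
\[
h_l=2^{-l},\qquad a_l=h_l^s,\qquad n_l=\lceil k\,a_l^{-2}h_l^{-d}\rceil .
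\]
An \emph{$l$-cell} is a half-open dyadic cube of side $h_l$ in $I$. The periods are grouped into consecutive \emph{$l$-epochs} of $n_l$ periods each.

Every complete $l$-epoch provides an estimate $\fh$ of $f$ on $I$. Let $\overline Y_i$ be the projection of $Y_i$ on the centered ball of radius $1/a_l$. On each $l$-cell, $\fh$ is the least squares polynomial of degree less than $s$ fitted to the pairs $(Z_i,\overline Y_i)$ of the epoch whose $Z_i$ is in that cell. It is set to $0$ if this polynomial is not unique.

\begin{theorem}\label{thf}
Assume [A1]--[A4], and let $\ell$ satisfy $5k^2n_\ell\le n$. There is an event $\Omega$, depending only on the training pairs and with $\P(\Omega^c)$ negligible, on which every complete $l$-epoch with $l\le\ell$ satisfies
\begin{equation}\label{fsup}
\sup_{x\in I}\|\fh(x)-f(x)\|\le Ca_l .
\end{equation}
Let $D$ be a union of $\ell$-cells, of volume $v$. There is a function $\zeta$, with $\E\zeta(Z,Y)=0$ and $\E\|\zeta(Z,Y)\|^2\le Cv$ for a stationary transition $(Z,Y)$, such that on $\Omega$ every complete $\ell$-epoch satisfies
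\begin{equation}\label{fmean}
\int_D(\fh-f)\,d\mu=\frac1{n_\ell}\sum_{i\in\mathrm{epoch}}\zeta(Z_i,Y_i)+O(va_\ell^\beta).
\end{equation}
\end{theorem}

\begin{proof} See Appendix B. \end{proof}

The second statement shows that the errors of $\fh$ cancel on average. It is needed only when $\beta>1$.

\section{Asymptotic properties of the KDE $\ph$}

{\sc Assumption [A5].} {\it The kernel $K$ is an even Lipschitz probability density supported in the unit ball.}

\medskip

Write $K_b=b^{-d}K(\cdot/b)$. Choose a finest level $\ell$, a bandwidth $b$, and a nonempty union $D$ of $\ell$-cells, of volume $v$. Put $a=a_\ell$ and assume
\begin{equation}\label{tuning}
5k^2n_\ell\le n,\qquad n^{-1}\le b\le a\le k^{-2}.
\end{equation}
Let $\mathcal T$ be the set of test times in the complete $\ell$-epochs other than the first and the last. Then $|\mathcal T|\asymp n$. For $t\in\mathcal T$, let $\fh_t$ be the estimate from the $\ell$-epoch \emph{preceding} that of $t$ if $d\le2$, and from the $\ell$-epoch \emph{following} that of $t$ if $d\ge3$. Define
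\begin{equation}\label{kde}
\ph(y)=\frac1N\sum_{t\in\mathcal T}\ind_D(X_{t-1})\,K_b\bigl(X_t-\fh_t(X_{t-1})-y\bigr),
\end{equation}
where $N=\sum_{t\in\mathcal T}\ind_D(X_{t-1})$ and $0/0=0$.

We now describe how the sum in (\ref{kde}) is accumulated. If $d\le2$, we keep the least squares sums of the current and previous $\ell$-epochs, for the cells of $D$ only.

If $d\ge3$, we open a record $(t,X_{t-1},X_t)$ whenever $t\in\mathcal T$ and $X_{t-1}\in D$. For each $l\le\ell$, the record accumulates the least squares sums of the $l$-cell of $X_{t-1}$ during the $l$-epoch following that of $t$. The resulting estimate $\fh_{t,l}(X_{t-1})$ is available by time $t+2k^2n_l$. At a level $l<\ell$, the record is discarded if
\begin{equation}\label{sieve}
\|X_t-\fh_{t,l}(X_{t-1})-y\|>ka_l .
\end{equation}
At level $\ell$, its term is added to the sum and the record is erased. This procedure keeps no global estimate of $f$.

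\subsection{Risk and memory}

\begin{theorem}\label{thup}
Assume [A1]--[A5] and (\ref{tuning}). Then
\begin{equation}\label{risk}
\bigl(\E|\ph(y)-p(y)|^2\bigr)^{1/2}\le C\bigl(a^\beta+(nvb^d)^{-1/2}\bigr).
\end{equation}
Moreover, a recursive estimator with at most $k^{d+6}(1+va^{-\kappa})$ bits computes $\ph(y)$ up to a negligible error, outside an event of negligible probability. This estimator also satisfies (\ref{risk}).
\end{theorem}

\begin{proof} See Appendix C. \end{proof}

\subsection{Central limit theorem}

\begin{theorem}\label{thclt}
Assume in addition that $nvb^d\to\infty$ and $nvb^da^{2\beta}\to0$. Then, for $\ph(y)$ and for its recursive version,
\[
\sqrt{Nb^d}\,\bigl(\ph(y)-p(y)\bigr)\ \xrightarrow{\ \mathcal L\ }\ \mathcal N\bigl(0,\|K\|_2^2\,p(y)\bigr).
\]
\end{theorem}

\begin{proof} See Appendix C. \end{proof}

This is the limit law of a KDE computed from $N$ observed innovations.

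\subsection{Minimax rate}

The following theorem is the main result.

\begin{theorem}\label{thmain}
Let $d\ge1$, $s\ge1$ and $\beta\in[1,2]$, and let $\rho_n(M)$ be given by (\ref{rate}). For all large $n$ and all $M\ge(\log n)^{2d+13}$,
\[
c\,(\log n)^{-4\beta}\rho_n(M)\ \le\ \mathcal R_n(M)\ \le\ (\log n)^C\rho_n(M).
\]
The lower bound holds for every $M\ge1$. The upper bound is attained by an estimator satisfying the CLT of Theorem \ref{thclt}.
\end{theorem}

\begin{proof}
The lower bound is proved in Appendix D. For the upper bound, put $b_*=\max\{n^{-1/(2\beta+d)},(nM)^{-1/\gamma}\}$ and choose $\ell$ so that
\[
k^{d+6}b_*\le a<2^sk^{d+6}b_* .
\]
Since $2+d/s\le2\beta+d$, we have $k^2n_\ell\le2k^3a^{-2\beta-d}=o(n)$.

Put $v_0=\min\{1,Ma^\kappa/(2k^{d+6})\}$. As $M\ge2k^{d+6}$ and $a^\kappa\ge h_\ell^d$, we have $v_0\ge h_\ell^d$. So $D$ can be chosen with $v_0/2\le v\le v_0$. The memory in Theorem \ref{thup} is then at most $M$, and $nva^{2\beta+d}\ge1/4$.

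Define $b$ by $nvb^da^{2\beta}=1/k$. Then (\ref{tuning}) and the conditions of Theorem \ref{thclt} hold. By (\ref{risk}), the risk is at most $C\sqrt k\,a^\beta\le k^Cb_*^\beta$.
\end{proof}

\begin{corollary}\label{cor}
Up to powers of $\log n$ in both risk and memory, the memory necessary and sufficient for the oracle rate $n^{-\beta/(2\beta+d)}$ is
\[
M_n^*=n^{\max(\kappa,0)/(2\beta+d)} .
\]
In particular, polylogarithmic memory suffices if and only if $d\ge3$ and $s\ge d/(d-2)$. If $(s,\beta)\ne(1,1)$ and $M\ge M_n^*(\log n)^{2d+13}$, then $\mathcal R_n(M)\asymp n^{-\beta/(2\beta+d)}$, without a logarithmic factor.
\end{corollary}

\begin{proof}
The first two claims follow by comparing the terms of (\ref{rate}). If $(s,\beta)\ne(1,1)$, then $2+d/s<2\beta+d$, so Theorem \ref{thup} applies with $D=I$ and $a=b\asymp n^{-1/(2\beta+d)}$. The matching lower bound is (\ref{oracle}).
\end{proof}

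\begin{example}
Let $s=\beta=1$, the smoothness considered in \cite{HP}. Up to logarithms, polylogarithmic memory gives the rate $n^{-1/4}$ for $d=1$ and $n^{-1/(d+4)}$ for $d\ge2$. The oracle rate $n^{-1/(d+2)}$ takes $n^{1/3}$ bits for $d=1$ and $n^{2/(d+2)}$ bits for $d\ge2$. For comparison, the exponents obtained for the three families of noise in \cite{HP}, in the uniform bounds as well as in the pointwise CLT, are below $1/(4d+4)$.
\end{example}

\begin{example}
Let $s=\beta=2$. The oracle rate $n^{-2/(d+4)}$ takes about $n^{1/10}$, $n^{1/6}$ and $n^{1/14}$ bits for $d=1,2,3$. It takes polylogarithmic memory for every $d\ge4$.
\end{example}

\begin{remark}
Describing $f$ on a cube to within the oracle bandwidth $b=n^{-1/(2\beta+d)}$ takes of order $b^{-d/s}$ bits, the metric entropy of a H\"older ball. This equals $M_n^*$ for $d\le2$ and is polynomially larger for $d\ge3$. The lower bound of Theorem \ref{thmain} remains valid if $f$ is disclosed after time $n$, since the tests in Appendix D may depend on $f$.
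\end{remark}

\section{Conclusion}

For $s\ge1$ and $1\le\beta\le2$, not knowing the autoregression function costs a power of $n$ in the pointwise estimation of the noise density exactly when the memory is polynomially smaller than $M_n^*$. Formula (\ref{rate}) gives that cost. In low dimension it is optimal to learn $f$ first and form residuals afterwards. From dimension three on, the reverse order is optimal.

The logarithmic factors in the two bounds do not match, and the estimator uses the values of $n$, $s$ and $\beta$. The ranges $s<1$ and $\beta\notin[1,2]$ are not settled here.

\appendix

\app{Technical lemmas}

We often use the following bound. Consider adapted events whose conditional probabilities given the past add up to at most a constant $u$. The number $\mathcal Z$ of those that occur satisfies $\E e^{\mathcal Z}\le e^{2u}$, so
\begin{equation}\label{chernoff}
\P(\mathcal Z\ge2u+k)\le e^{-k}.
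\end{equation}

A random vector $T$ is \emph{$\varsigma$-subgaussian} if $\E e^{\langle u,T\rangle}\le e^{\varsigma\|u\|^2/2}$ for all $u$. This implies $\E\langle u,T\rangle^2\le\varsigma\|u\|^2$. The first lemma is standard; see \cite{BHO} for bounds of type (ii).

\begin{lemma}\label{lem1}
(i) Let a vector martingale start at $0$. Suppose that at time $t$ only one coordinate $j(t)$ can move, by at most $c_t$, where $j(t)$ and $c_t$ are predictable. If $\sum_{t:j(t)=j}c_t^2\le\varsigma$ for every $j$, the martingale is $\varsigma$-subgaussian at all times.

(ii) If $T$ is $\varsigma$-subgaussian and $S$ takes at most $2^M$ values, then
\[
\E\|\E[T\mid S]\|^2\le2\varsigma M .
\]
\end{lemma}

\begin{proof}
(i) Denote the martingale by $(T_t)$. By Hoeffding's lemma, the process $\exp(\langle u,T_t\rangle-\frac12\sum_{t'\le t}u_{j(t')}^2c_{t'}^2)$ is a supermartingale.

(ii) Put $m_z=\E[T\mid S=z]$. Jensen's inequality gives $\P(S=z)e^{\langle u,m_z\rangle}\le e^{\varsigma\|u\|^2/2}$. With $u=m_z/\varsigma$, we get $\|m_z\|^2\le2\varsigma\log(1/\P(S=z))$. Average over $z$.
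\end{proof}

\begin{lemma}\label{lem2}
Let $\mathcal U$ and finitely many finite-valued variables $\xi_j$ be independent. Let $T_j=T_j(\xi_j,\mathcal U)$ have mean zero over $\xi_j$ for every value of $\mathcal U$. Assume that $(T_j)_j$ is $\varsigma$-subgaussian for every fixed $\xi$. For each $z\in\{0,1\}^M$, let $\Pi_z$ be the conditional expectation in $L^2(\mathcal U)$ given some function of $\mathcal U$ with at most $2^M$ values. Then
\[
\E_\xi\max_z\Bigl\|\Pi_z\sum_jT_j\Bigr\|_{L^2(\mathcal U)}^2\le32\,\varsigma M .
\]
\end{lemma}

\begin{proof}
The $T_j$ are independent centered random elements of $L^2(\mathcal U)$. By symmetrization, the left side is at most $4\E_\xi\E_r\max_zr^\top G_zr$. Here $r$ is a vector of independent signs and $G_z$ is the Gram matrix of $(\Pi_zT_j)_j$.

Fix $\xi$. We have $\|G_z\|\le\varsigma$ because $\Pi_z$ is a contraction, and $\operatorname{tr}G_z\le2\varsigma M$ by Lemma \ref{lem1}(ii). With $w$ a standard Gaussian vector,
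\begin{align*}
\E_re^{r^\top G_zr/(4\varsigma)}&=\E_w\E_re^{\langle G_z^{1/2}w,r\rangle/\sqrt{2\varsigma}}\le\E_we^{w^\top G_zw/(4\varsigma)}\\
&=\det\bigl(\mathrm{Id}-G_z/(2\varsigma)\bigr)^{-1/2}\le e^{\operatorname{tr}G_z/(2\varsigma)}\le e^M .
\end{align*}
Hence $\E_r\max_zr^\top G_zr\le4\varsigma\log(2^Me^M)\le8\varsigma M$.
\end{proof}

\app{Proof of Theorem \ref{thf}}

We may take the training pairs to be independent and stationary. Fix a level $l$, an epoch, and a cell $\mathcal C$ with lower corner $x_0$. Let $\varphi(x)$ be the vector of monomials of degree less than $s$ in $(x-x_0)/h_l$, the first being $1$. Put
\[
\widehat G=\frac1{n_lh_l^d}\sum_i\ind_{\mathcal C}(Z_i)\varphi(Z_i)\varphi(Z_i)^\top,\qquad
\widehat g=\frac1{n_lh_l^d}\sum_i\ind_{\mathcal C}(Z_i)\varphi(Z_i)\overline Y_i^\top,
\]
and let $G,g$ be their means. The density of $\mu$ is bounded above and below on $I$, so the eigenvalues of $G$ lie in $[c,C]$.

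\medskip\noindent$\bullet$ For $x\in I$, [A1] and [A2] give $\E[\|Y\|^{1+\beta}\mid Z=x]\le C$. Hence $\E[\|\overline Y\|^2\mid Z=x]\le C$, and $\bar f(x)=\E[\overline Y\mid Z=x]$ satisfies $\|\bar f(x)-f(x)\|\le Ca_l^\beta$.

The polynomial $f^*$ with coefficients $\vartheta=G^{-1}g$ is the projection of $\bar f$ in $L^2(\mathcal C,\mu)$. This projection reproduces polynomials of degree less than $s$ and is bounded for the supremum norm. Taylor's formula therefore gives $\|f^*-f\|\le Ca_l$ on $\mathcal C$. We also have $\|\vartheta\|\le C$ and $\int_{\mathcal C}(f^*-\bar f)\,d\mu=0$.

\medskip\noindent$\bullet$ Each entry of $\widehat G$ and $\widehat g$ is an average of $n_l$ independent variables bounded by $h_l^{-d}/a_l$, with variance at most $Ch_l^{-d}$. Fix a small $c_0>0$. By Bernstein's inequality,
\[
\|\widehat G-G\|+\|\widehat g-g\|\le c_0a_l
\]
except with probability $C\exp(-cn_lh_l^da_l^2)\le Ce^{-ck}$. Let $\Omega$ be the intersection of these events over the at most $n^C$ levels, epochs and cells. On $\Omega$ we have $\|\widehat G^{-1}\|\le C$, and the coefficients $\widehat\vartheta$ of $\fh$ satisfy
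\[
\widehat\vartheta-\vartheta=\widehat G^{-1}(\widehat g-\widehat G\vartheta)=G^{-1}(\widehat g-\widehat G\vartheta)+O(a_l^2)=O(a_l).
\]
This proves (\ref{fsup}).

\medskip\noindent$\bullet$ Since $\int_{\mathcal C}\varphi^\top d\mu$ is $h_l^d$ times the first row of $G$, the same expansion gives
\[
\int_{\mathcal C}(\fh-f^*)\,d\mu=\frac1{n_l}\sum_i\ind_{\mathcal C}(Z_i)\bigl(\overline Y_i-f^*(Z_i)\bigr)+O(h_l^da_l^2).
\]
Moreover $\int_{\mathcal C}(f^*-f)\,d\mu=\int_{\mathcal C}(\bar f-f)\,d\mu=O(h_l^da_l^\beta)$. Take $l=\ell$ and sum over the cells of $D$. As $\beta\le2$, we obtain (\ref{fmean}) with $\zeta(Z,Y)=\ind_D(Z)(\overline Y-f^*(Z))$. \qed

\app{Proofs of Theorems \ref{thup} and \ref{thclt}}

\paragraph{The risk.}
Since $0\le\ph(y)\le Cn^d$, events of negligible probability can be ignored. We therefore take the training pairs and the test segments to be independent and stationary.

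Then $N$ is a sum of independent variables in $[0,k^2]$. We have $\E N\asymp nv$, and $nv\ge5k^2n_\ell h_\ell^d\ge k^3$. So $\operatorname{Var}N\le k^2\E N=o((\E N)^2)$, and $\P(N<\E N/2)$ is negligible by Chernoff's bound.

Put $\Delta_t=\fh_t-f$ and $p_b(u)=\int K(w)p(y+u+bw)\,dw$. By [A4] and [A5],
\[
p_b(u)=p(y)+\langle w_0,u\rangle+O(\|u\|^\beta+b^\beta),
\]
where $w_0=\nabla p(y)$ if $\beta>1$ and $w_0=0$ if $\beta=1$. Write $N(\ph(y)-p(y))=G_n+B_n$, with
\begin{align*}
G_n&=\sum_{t\in\mathcal T}\ind_D(X_{t-1})\bigl[K_b(\varepsilon_t-\Delta_t(X_{t-1})-y)-p_b(\Delta_t(X_{t-1}))\bigr],\\
B_n&=\sum_{t\in\mathcal T}\ind_D(X_{t-1})\bigl[p_b(\Delta_t(X_{t-1}))-p(y)\bigr].
\end{align*}
Given all the training pairs, the functions $\Delta_t$ are deterministic and $G_n$ is a sum of martingale differences. Hence $\E G_n^2\le Cnvb^{-d}$.

On $\Omega$, we have $B_n=\langle w_0,\sum_t\ind_D(X_{t-1})\Delta_t(X_{t-1})\rangle+O(Na^\beta)$. Given the training pairs, this last sum has variance at most $Ck^2nva^2$, because the test segments are independent and have length at most $k^2$. By (\ref{fmean}), its conditional mean is
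\[
(k^2-3k)\sum_i\zeta(Z_i,Y_i)+O(nva^\beta),
\]
where $i$ runs over at most $n/k^2$ distinct periods. Therefore
\begin{equation}\label{Bn}
(\E\ind_\Omega B_n^2)^{1/2}\le C\bigl(nva^\beta+k\sqrt{nv}\bigr).
\end{equation}
Since $k\le b^{-d/2}$, dividing by $N\ge cnv$ proves (\ref{risk}).

\paragraph{The CLT.}
On $\Omega$, the conditional variances of the increments of $G_n$ add up to $Nb^{-d}(\|K\|_2^2\,p(y)+o(1))$, and $N/\E N\to1$ in probability. The increments are bounded by $Cb^{-d}=o(\sqrt{nvb^{-d}})$. The CLT for martingale arrays \cite[Corollary 3.1]{HH} shows that $\sqrt{b^d/N}\,G_n$ has the stated limit.

It remains to control $B_n$. We have $nv\ge k^3a^{-2}$. For $\beta=1$, $w_0=0$ and only the first term of (\ref{Bn}) is present. In general, the second term can be refined as follows. The sum $\sum_i\zeta(Z_i,Y_i)$ contributes $O_{\P}(k\sqrt{nv})$, which is $o_{\P}(\sqrt{nvb^{-d}})$ as soon as $k^2b^d\to0$. This holds by (\ref{tuning}) if $d\ge2$. If $d=1$, suppose that $k^2b\ge c$ along a subsequence. Then $b$, $a$ and $v\ge a^{1/s}$ are all at least $k^{-C}$ along it, which contradicts $nvba^{2\beta}\to0$. So $k^2b^d\to0$ in all cases. The first term of (\ref{Bn}) is $o(\sqrt{nvb^{-d}})$ by assumption, and Theorem \ref{thclt} follows for $\ph(y)$.

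\paragraph{The memory.}
We return to the original chain and first count the numbers stored. For $d\le2$ there are $O(1+vh_\ell^{-d})=O(1+va^{-\kappa})$ of them.

Let $d\ge3$ and work on $\Omega$. If a record is discarded by (\ref{sieve}), then (\ref{fsup}) gives
\[
\|X_t-\fh_t(X_{t-1})-y\|>(k-C)a_l>b,
\]
so its term in (\ref{kde}) is zero. Conversely, a record still present at an age greater than $2k^2n_l$ satisfies $X_{t-1}\in D$ and $\|\varepsilon_t-y\|\le2ka_l$. Given the past up to time $t-2$, this has probability at most $Cv(ka_l)^d$.

Apply (\ref{chernoff}) to even and odd times separately. Outside an event of negligible probability, at all times and for all $l<\ell$, the number of records with age in $(2k^2n_l,2k^2n_{l+1}]$ is at most
\[
C\bigl(k^2n_{l+1}v(ka_l)^d+k\bigr)\le Ck^{d+3}(1+va_l^{-\kappa})\le Ck^{d+3}(1+va^{-\kappa}).
\]
There are $O(k^3)$ younger records and no older ones. Each record holds $O(\ell)$ numbers, and $\ell^2\le Ck$. In all, at most $Ck^{d+4}(1+va^{-\kappa})$ numbers are stored.

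Finally, round every stored number down to a multiple of $2^{-k}$. This does not change the cells of the observations. The sums are bounded by $n^C$, and $\max_t\|X_t\|\le2^k$ outside an event of negligible probability. So each number takes $O(k)$ bits.

On $\Omega$ the matrices $\widehat G^{-1}$ are bounded, so rounding changes each fit by at most $n^C2^{-k}$. The two implications drawn from (\ref{sieve}) are unaffected. Since $K$ is Lipschitz, the output changes by a negligible amount. The recursive estimator returns $0$ if it runs out of space, and its output is restricted to $[0,\|K\|_\infty b^{-d}]$. It therefore satisfies (\ref{risk}) and the CLT. \qed

\app{The lower bound in Theorem \ref{thmain}}

\paragraph{Step 1. The alternatives.}
Take $X_0=0$, and let $\mathbf e$ be the first basis vector. Fix a smooth $\chi:\R^d\to[0,1]$, supported in $(-1/2,1/2)^d$, with $\chi(0)=1$. For $b>0$ and $\theta\in[0,1]$, put $p_\theta=p_0+\theta\psi$, where
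\[
\psi(z)=b^\beta\binom{k}{k/2}^{-1}\sum_{m=0}^k(-1)^m\binom km\,
\chi\Bigl(\frac{z-y}b-\bigl(m-\tfrac k2\bigr)\mathbf e\Bigr).
\]
The bumps have disjoint supports, so $|\psi(y)|=\|\psi\|_\infty=b^\beta$ and $[\psi]_\beta\le C$. Also $\int\psi=0$ and $\int z\psi(z)\,dz=0$. Hence $p_\theta$ satisfies [A2] and [A4] when $kb$ is small.

First take $f=0$, replace $k$ by $2$, and let $b$ be a small multiple of $n^{-1/(2\beta+d)}$. Then $n\int\psi^2/p_0$ is small, so the laws of the data under $p_0$ and $p_1$ are within $1/2$ in total variation. Le Cam's two-point argument gives the classical bound
\begin{equation}\label{oracle}
\mathcal R_n(M)\ge cn^{-\beta/(2\beta+d)} .
\end{equation}

We may thus assume that $b_1=(nM)^{-1/\gamma}\ge n^{-1/(2\beta+d)}$. Return to $k=2\lceil\log^2n\rceil$ and set
\[
b=b_1/k^2,\qquad\delta=kb,\qquad h=\delta^{1/s}\ge\delta .
\]
Since $\bar d+d/s\le2\beta+d$, we have $nb_1^{\bar d+d/s}\ge1$. Consequently
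\begin{equation}\label{Theta}
\Theta^2:=k^3Mb^{2\beta}(1+nh^d\delta^{\bar d})\le2k^{3-4\beta}nMb_1^\gamma\le2/k .
\end{equation}

We now randomize $f$. Let $Q=y+[-2^{d+1}\delta,2^{d+1}\delta]^d$. For $j\in\mathbb Z^d$, put
\[
I_j=h(j+[0,1)^d),\qquad D_j=h(j+(-1/2,3/2)^d).
\]
Let $\mathcal J$ be the set of $j$ with $D_j\subset[-k,k]^d$ and $D_j\cap Q=\emptyset$. Then $|\mathcal J|\le n^C$. The complement $I_*$ of $\bigcup_{j\in\mathcal J}I_j$ is covered by $O(1)$ cubes of side $h$ and the exterior of $[-k+1,k-1]^d$. Hence $\int_{I_*}p_0\le Ch^d$.

Split $\mathcal J$ into $2^d$ classes according to $j$ modulo $2$. Within a class, the $D_j$ are disjoint. Fix a smooth $\phi:\R^d\to[0,1]$, equal to $1$ on $[0,1]^d$ and supported in $(-1/2,3/2)^d$. Define
\[
f_\xi(x)=b\,\mathbf e\sum_{j\in\mathcal J}\xi_j\,\phi(x/h-j),
\]
where the $\xi_j$ are independent with the binomial law $\pi=\mathcal B(k,1/2)$. Then $\|f_\xi\|\le2^d\delta$, and the derivatives of order $m$ are $O(h^{s-m})$. So [A1] and [A3] hold. Moreover $f_\xi=0$ on $Q$, and every function $\psi(\cdot-f_\xi(x))$ is supported in $Q$.

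For $x\in I_j$, let $\bar\psi_j(x,z)$ be the mean of $\psi(z-f_\xi(x))$ over $\xi_j$ alone. There, $f_\xi(x)-b\xi_j\mathbf e$ does not depend on $\xi_j$. Averaging thus replaces the coefficients of the polynomial $(1-u)^k$ in $\psi$ by those of $2^{-k}(1-u^2)^k$. Hence
\begin{equation}\label{cancel}
|\bar\psi_j|\le2^{-k}b^\beta .
\end{equation}

Fix a deterministic recursion and a test $g=g(\xi,S_n)\in[0,1]$. Let $\Gamma(\theta)$ be the mean of $g$ when $\xi$ is random and the noise density is $p_\theta$. We shall prove that, uniformly in $\theta$, the recursion and the test,
\begin{equation}\label{goal}
|\Gamma'(\theta)|\le C\Theta+\text{a negligible term}.
\end{equation}
By (\ref{Theta}), this gives $|\Gamma(1)-\Gamma(0)|\le1/2$ for large $n$, also after averaging over a seed. Take for $g$ the indicator of $|\Psi(S_n)-p_1(y)|<b^\beta/2$. Then some model $(f_\xi,p_0)$ or $(f_\xi,p_1)$ produces an error of at least $b^\beta/2$ with probability at least $1/4$. As $b^\beta=k^{-2\beta}(nM)^{-\beta/\gamma}$, this is the required bound.

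\paragraph{Step 2. Splitting the transition.}
Fix $\theta$. We split the transition kernel in the manner of Doeblin and Nummelin \cite{Num}. Since $\log p_0$ is Lipschitz and $b^\beta\le\delta$,
\[
p_\theta(z-u)=p_0(z)(1+O(\delta))\qquad\text{for }\|u\|\le2^d\delta,
\]
uniformly in $z$. Put $c_1=p_0(y)/8$ and $\lambda=c_1|Q|\asymp\delta^d$. Define densities $q_u$ by
\[
p_\theta(z-u)=\tfrac12p_0(z)+c_1\ind_Q(z)+(\tfrac12-\lambda)q_u(z).
\]
They satisfy
\begin{equation}\label{q}
cp_0\le q_u\le Cp_0,\qquad q_u/q_0=1+O(\delta).
\end{equation}
Draw independent labels $\omega_t\in\{\mathrm R,\mathrm U,\mathrm F\}$, independent of $\xi$, with probabilities $\frac12$, $\lambda$, $\frac12-\lambda$. According to its label, $X_t$ is drawn from $p_0$, uniformly from $Q$, or from $q_{f_\xi(X_{t-1})}$. This generates the chain. Differentiating the product $\prod_tp_\theta(x_t-f_\xi(x_{t-1}))$ gives
\begin{equation}\label{score}
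\Gamma'(\theta)=c_1^{-1}\,\E\Bigl[g\sum_{t=1}^n\ind_{\{\omega_t=\mathrm U\}}\,\psi(X_t-f_\xi(X_{t-1}))\Bigr].
\end{equation}

The terms of this sum are martingale differences. The sum of those with $X_{t-1}\in I_*$ has second moment at most $Cb^{2\beta}\lambda(1+nh^d)\le C\Theta^2$. By (\ref{cancel}), it therefore suffices to bound $\E[g\sum_t\sigma_t]$ for each class $\mathcal J'$, where
\[
\sigma_t=\ind_{\{\omega_t=\mathrm U\}}\sum_{j\in\mathcal J'}\ind_{I_j}(X_{t-1})
\bigl[\psi(X_t-f_\xi(X_{t-1}))-\bar\psi_j(X_{t-1},X_t)\bigr].
\]

Outside an event of negligible probability, the labels have two properties. Any $k$ consecutive labels include an R. Also, by (\ref{chernoff}), any $m$ consecutive labels include at most $2m\lambda+k$ labels U, for every $m$.

\emph{From now on we condition on such a sequence of labels and on the $\xi_j$ with $j\notin\mathcal J'$.} The index $j$ runs over $\mathcal J'$, and $\xi=(\xi_j)_{j\in\mathcal J'}$. On $D_j$, the function $f_\xi$ depends only on $\xi_j$. We denote it by $f_{j,m}$ when $\xi_j=m$.

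Let $\F_t$ be generated by $\xi,X_1,\dots,X_t$. Then
\begin{equation}\label{hit}
\P(X_t\in D_j\mid\F_{t-1})\le Ch^d,\qquad\E[\sigma_t\mid\F_{t-1}]=0,\qquad|\sigma_t|\le2b^\beta .
\end{equation}
The martingale $g_t=\E[g\mid\F_t]$ is a function of $(\xi,S_t,X_t)$. It is a function of $(\xi,S_t)$ alone if $\omega_{t+1}=\mathrm R$ or $t=n$. The second moments of its increments add up to at most $1$.

\paragraph{Step 3. Blocks and weights.}
Put $\nu=\delta^{-\bar d}/k$ and $H=\lceil\nu h^{-d}\rceil$. Both exceed $k$, and
\begin{equation}\label{nu}
\nu\delta^2\le1/k,\qquad H\lambda h^d\le C/k .
\end{equation}
Choose times $t_0<\dots<t_B=n$ such that $t_0<k$, $B\le1+n/H$, and, for $i<B$, $\omega_{t_i+1}=\mathrm R$ and $t_{i+1}-t_i\le2H$. The terms $\sigma_t$ with $t\le t_0$ contribute at most $2kb^\beta\le C\Theta$.

Fix a block $(t_i,t_{i+1}]$. Call a time $t$ of the block a \emph{visit to $j$} if $\omega_t\ne\mathrm R$ and $X_{t-1}\in D_j$. It is an F-visit or a U-visit according to its label. For $0\le m\le k$, define
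\[
\Lambda_{j,t}(m)=\prod\frac{q_{f_{j,m}(X_{t'-1})}(X_{t'})}{q_0(X_{t'})},
\]
where the product is over the F-visits $t'\le t$ to $j$.

Let $C_1$ be a large constant. Let $\tau$ be the first time of the block at which some $j$ has received at least $C_1\nu$ visits, or at least $2k$ U-visits, or has $\max_m|\log\Lambda_{j,t}(m)|\ge1$. Put $\tau=\infty$ if there is no such time.

The probability of $\{\tau<\infty\}$ is negligible. For the two counts, this follows from (\ref{chernoff}), (\ref{hit}) and (\ref{nu}), since the block has at most $4H\lambda+k$ labels U. For the likelihood ratios, (\ref{q}) shows that the increments of $\log\Lambda_{j,t}(m)$ are $O(\delta)$. Their conditional means are $O(\delta^2)$, because
\[
\int q_u\log\frac{q_{u'}}{q_0}=\int(q_u-q_0)\Bigl(\frac{q_{u'}}{q_0}-1\Bigr)+O(\delta^2)=O(\delta^2).
\]
Over the first $\lceil C_1\nu\rceil$ visits to $j$, the drift is thus $O(1/k)$. By Azuma's maximal inequality, the martingale part exceeds $1/2$ in absolute value with probability at most $2e^{-ck}$. A union bound over $j$ and $m$ proves the claim.

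Now weight the score of each cell by its inverse likelihood ratio:
\[
W_{j,t}=\frac1{\Lambda_{j,t\wedge\tau}(\xi_j)},\qquad
T_{j,t}=W_{j,t}\sum_{\text{visits }t'\le t\wedge\tau\text{ to }j}\sigma_{t'} .
\]
Then $W_{j,t}\le e^2$ and $|T_{j,t}|\le Ckb^\beta$. Put
\[
\eta_t=\ind_{\{\omega_t=\mathrm F\}}\Bigl(\frac{q_0(X_t)}{q_{f_\xi(X_{t-1})}(X_t)}-1\Bigr).
\]
This is a martingale difference, with $|\eta_t|\le C\delta$ and $\eta_t\sigma_t=0$. At a visit $t\le\tau$ to $j$,
\[
W_{j,t}-W_{j,t-1}=W_{j,t-1}\eta_t,\qquad
T_{j,t}-T_{j,t-1}=T_{j,t-1}\eta_t+W_{j,t-1}\sigma_t,
\]
and there are no other changes. Lemma \ref{lem1}(i) and (\ref{nu}) show that, given $\xi$,
\begin{equation}\label{subg}
(W_{j,t}-1)_j\text{ is $C$-subgaussian},\qquad(T_{j,t})_j\text{ is $Ckb^{2\beta}$-subgaussian}.
\end{equation}

Define $V_i=\sum_jT_{j,t_{i+1}}$. If $t$ is a visit to $j$, define
\[
R_t=T_{j,t-1}\eta_t+(W_{j,t-1}-1)\sigma_t,
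\]
and put $R_t=0$ at the other times. Summing the increments of $T$ gives
\begin{equation}\label{decomp}
\sum_{t_i<t\le t_{i+1}}\sigma_t=V_i-\sum_{t_i<t\le t_{i+1}}R_t\qquad\text{on }\{\tau=\infty\}.
\end{equation}
Both sides are always bounded by $n^C$, so the event $\{\tau<\infty\}$ has a negligible effect. It remains to bound the correlation of $g$ with the two terms on the right.

\paragraph{Step 4. The terms $R_t$.}
These are martingale differences, so $\E[gR_t]=\E[(g_t-g_{t-1})R_t]$. Let $\omega_t\ne\mathrm R$, and let $r+1$ be the last time before $t$ with label R. Then $t_i\le r\le t-2$ and $t-r\le k$.

Let $R_t'$ be defined like $R_t$, with $T_{j,r},W_{j,r}$ in place of $T_{j,t-1},W_{j,t-1}$. The two differ only if $X_{t-1}$ falls in a set $D_j$ that contains one of $X_{r+1},\dots,X_{t-2}$. By (\ref{hit}), this has probability at most $Ckh^d$. Hence
\[
\E(R_t-R_t')^2\le Ck^3h^db^{2\beta}\bigl(\delta^2+\ind_{\{\omega_t=\mathrm U\}}\bigr).
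\]

Let $R_t''$ be obtained from $R_t'$ by replacing each $T_{j,r}$ and $W_{j,r}$ with its conditional mean given $(\xi,S_r)$. Given $\xi$, the segment $X_{r+1},\dots,X_t$ is independent of $\F_r$. The variables $g_t-g_{t-1}$, $\eta_t$, $\sigma_t$ and the visited index are functions of $\xi$, $S_r$ and this segment. Therefore
\[
\E[(g_t-g_{t-1})R_t']=\E[(g_t-g_{t-1})R_t''].
\]
By (\ref{hit}), (\ref{subg}) and Lemma \ref{lem1}(ii),
\begin{align*}
\E(R_t'')^2&\le Ch^d\sum_j\E\Bigl[\delta^2\,\E[T_{j,r}\mid\xi,S_r]^2
+\ind_{\{\omega_t=\mathrm U\}}b^{2\beta}\,\E[W_{j,r}-1\mid\xi,S_r]^2\Bigr]\\
&\le CkMh^db^{2\beta}\bigl(\delta^2+\ind_{\{\omega_t=\mathrm U\}}\bigr).
\end{align*}
Summing over all blocks and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{Rbound}
\Bigl|\sum_t\E[gR_t]\Bigr|^2\le Ck^3Mh^db^{2\beta}(n\delta^2+2n\lambda+k)\le C\Theta^2 .
\end{equation}

\paragraph{Step 5. The terms $V_i$.}
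Put $G_i=g_{t_{i+1}}-g_{t_i}$, a function of $(\xi,S_{t_i},S_{t_{i+1}})$. Since $\E[V_i\mid\F_{t_i}]=0$, we have $\E[gV_i]=\E[G_iV_i]$.

Let $\mathcal U$ consist of the observations of the block with label U, and let $\mathcal X$ consist of its other observations. Because $f_\xi=0$ on $Q$, the entries of $\mathcal U$ do not affect later observations. They are therefore independent and uniform on $Q$, and independent of $(\xi,S_{t_i},\mathcal X)$. Because $Q$ meets no $D_j$, the visits, the functions $\Lambda_j=\Lambda_{j,t_{i+1}}$ and the time $\tau$ are determined by $\mathcal X$.

The block starts with a label R. Thus the density of $\mathcal X$ given $\xi$ is $\prod_j\Lambda_j(\xi_j)$ times a factor free of $\xi$. Given $\mathcal X$, the $\xi_j$ are consequently independent, with laws proportional to $\pi(m)\Lambda_j(m)$.

Fix $\mathcal X$ with $\tau=\infty$. Then
\[
T_{j,t_{i+1}}=\frac1{\Lambda_j(\xi_j)}\sum_{\text{visits }t\text{ to }j}\sigma_t
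\]
is a function of $(\xi_j,\mathcal U)$. In its conditional mean over $\xi_j$, the weight cancels the likelihood. What remains is proportional to the mean of $\sum\sigma_t$ under $\pi$, with the observations held fixed. This is zero by the definition of $\bar\psi_j$.

For fixed $\xi$, the $T_{j,t_{i+1}}$ involve disjoint entries of $\mathcal U$. Each is a sum of at most $2k$ independent centered terms bounded by $Cb^\beta$. They thus form a $Ckb^{2\beta}$-subgaussian vector.

For each possible value $z$ of $S_{t_i}$, the state $S_{t_{i+1}}$ is a function of $\mathcal U$ with at most $2^M$ values, and this function does not involve $\xi$. Let $\Pi_z$ be the corresponding conditional expectation. Integrate first over $\mathcal U$, then bound the term $z=S_{t_i}$ by the maximum over $z$. Lemma \ref{lem2}, applied given $\mathcal X$, yields
\begin{align*}
\bigl|\E[G_iV_i\ind_{\{\tau=\infty\}}]\bigr|
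&\le(\E G_i^2)^{1/2}\Bigl(\E\Bigl[\ind_{\{\tau=\infty\}}\max_z\|\Pi_zV_i\|^2_{L^2(\mathcal U)}\Bigr]\Bigr)^{1/2}\\
&\le(\E G_i^2)^{1/2}(CkMb^{2\beta})^{1/2}.
\end{align*}
We have $\sum_i\E G_i^2\le1$, and the number of blocks is at most $1+knh^d\delta^{\bar d}$. By the Cauchy--Schwarz inequality, these bounds add up to at most $C\Theta$.

Together with (\ref{score}), (\ref{decomp}) and (\ref{Rbound}), this proves (\ref{goal}) and completes the proof of Theorem \ref{thmain}. \qed

\end{document}
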